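# On the Price of Disjoint Blocks in the Generalized Average Distance Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gSAVG classifier of Roy, Sarkar and Dutta adds up dissimilarities over disjoint blocks of variables of bounded size. Given the right blocks, it needs only a fixed number of observations for its error to vanish as the dimension $D$ grows. We ask what the best possible block estimator can achieve. In those authors' example of sign-dependent pairs, with the variables in unknown order, the threshold is $\frac12\log_2D$ observations in the larger class. Below it, no classifier that is additive over disjoint blocks of bounded size has vanishing error. With overlapping pairs, any diverging sample size suffices.

We then let one population have independent variables, and let the other contain hidden $k$-variate blocks among a fixed fraction of free variables. The blocks have a checkerboard copula under which any $k-1$ coordinates are independent. For additive classifiers with bounded blocks that use each variable at most $D^\theta$ times, we find the sharp threshold $\alpha_\theta\log D$ for every $\theta\ge0$. A sample-split gSAVG on selected blocks attains $\alpha_0$, at sample sizes where only a vanishing fraction of the blocks can be recovered.

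## 1 INTRODUCTION

Suppose that $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ are independent samples from distributions $F_1$ and $F_2$ on $\mathbb R^D$, and that a further observation $Z$ has to be assigned to one of them. Hall et al. (2005) showed that scale differences can mislead Euclidean classifiers in the high dimension, low sample size (HDLSS) regime. Chan and Hall (2009) corrected the average distance classifier for this effect. Roy et al. (2020) went beyond location and scale by taking a family $\mathcal B$ of disjoint blocks of variables, of bounded size, and setting
$$h(U,V)=\frac1{|\mathcal B|}\sum_{b\in\mathcal B}\gamma\big(|b|^{-1}\|U_b-V_b\|^2\big),$$
$$T_1(Z)=\frac1{n_1}\sum_ih(Z,X_i)-\frac1{2n_1(n_1-1)}\sum_{i\ne i'}h(X_i,X_{i'}).$$
With $T_2$ defined likewise from the $Y_i$, their gSAVG classifier chooses $F_1$ when $T(Z)=T_2(Z)-T_1(Z)>0$.

Throughout, $\gamma$ is continuous and increasing, $\gamma(0)=0$, and $\gamma'$ is non-constant and completely monotone. For a fixed $\mathcal B$, the mean of $|\mathcal B|T(Z)$ is $\pm\frac12\sum_be_\gamma(F_1^b,F_2^b)$, according to the class of $Z$. Here $e_\gamma$ is an energy distance between the two laws of block $b$. It is positive whenever these laws differ and the expectations involved are finite (Baringhaus and Franz, 2010).

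Roy et al. (2020) proved that the error of gSAVG vanishes with $n_1,n_2$ fixed, under their moment, weak dependence and separation conditions (A1)–(A3). This theorem takes the blocks as given, as does its counterpart in Roy et al. (2022). In practice they estimate the blocks by clustering, and they suggest that better estimates could improve the classifier. We determine the limit of such improvements.

Consider the following problem (**Example 1**), which is their Example 2 with the variables shuffled. There are $D=4M$ standard normal variables, forming $M$ pairs of kind 1 and $M$ pairs of kind 2 in unknown positions. Under $F_j$, the two variables in a pair of kind $j$ have the same sign. Apart from this constraint, all signs and absolute values are independent.

If the pairs are known, two observations per class suffice. We show that with the best estimated partition into bounded blocks, gSAVG needs $\frac12\log_2D$ observations. The cause is the disjointness of the blocks. Once pairs may overlap, the sample size can diverge as slowly as one likes.

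The closest earlier results concern two other tasks.

- *Detecting* dependence between unmatched pairs is the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). A diverging number of observations suffices there. Our overlapping classifier for Example 1 is an analogue of this fact.
- *Recovering* the blocks is a form of database alignment (Dai et al., 2023). Wang and Hu (2026) give the threshold for almost exact recovery with any fixed number of databases.

Neither task determines the threshold for gSAVG, which for pairs lies strictly between the two. It is known from the rare and weak feature model that classification can succeed when most selected features are useless (Donoho and Jin, 2008; Ingster et al., 2009). The new element here is that the features are blocks which compete for the same variables. We are not aware of an earlier sharp bound for classification under this constraint.

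Section 2 introduces a class of classifiers containing gSAVG with every estimator of bounded blocks, settles Example 1, and gives a general lower bound. Section 3 gives a block estimator that attains the bound. Section 4 evaluates the threshold in several cases, and Section 5 concludes. Proofs are in the supplementary material.

## 2 BLOCK-ADDITIVE CLASSIFIERS

Fix an integer $D_0$. A *block-additive classifier with overlap $\Delta$* uses the training sample to choose

- a family $\mathcal B$ of subsets of $\{1,\dots,D\}$, each of size at most $D_0$, with every variable in at most $\Delta$ of them;
- measurable real functions $\varphi_b$ and a constant $\varphi_0$.

It assigns $Z$ to $F_1$ exactly when
$$S(Z)=\varphi_0+\sum_{b\in\mathcal B}\varphi_b(Z_b)>0.$$
The choices may be randomized. They may use everything about the model except the positions of the true blocks.

The case $\Delta=1$ contains gSAVG with any data-driven partition into blocks of size at most $D_0$. It also allows data-driven weights, cutoffs and choices of $\gamma$, with or without sample splitting.

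The *risk* is the average of the two misclassification probabilities. A classifier is *perfect* if its risk tends to zero as $D\to\infty$. In lower bounds the true blocks are placed uniformly at random, so the bounds also hold for the worst placement. Upper bounds hold for every placement.

### 2.1 Behavior in Example 1

Our lower bounds rest on the fact that a statistic with bounded kurtosis can separate two populations by a cutoff only through its mean. Kunisky et al. (2019) use a similar argument for polynomial tests.

**Lemma 2.1.** *For $j=1,2$, suppose that under $\Pr_j$ the variable $S$ has mean $m_j$, standard deviation $\sigma_j$ and fourth central moment at most $K\sigma_j^4$, where $K\ge1$. If $|m_1-m_2|\le\max(\sigma_1,\sigma_2)/(4\sqrt K)$, then*
$$\Pr\nolimits_1(S\le0)+\Pr\nolimits_2(S>0)\ge\frac1{16K}.$$

A sum over a partition fluctuates on the scale $\sqrt D$. One therefore expects that the partition must contain many more than $\sqrt D$ true pairs. The next theorem shows that no choice of the functions $\varphi_b$ improves on the resulting sample size.

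**Theorem 2.2.** *In Example 1, let $n_1,n_2\ge2$ and $n_*=\max(n_1,n_2)$.*

*(a) If $n_*-\frac12\log_2D\to-\infty$, every block-additive classifier with overlap 1 has $\liminf\mathrm{risk}\ge c$, where $c>0$ depends only on $D_0$.*

*(b) If $n_*-\frac12\log_2D\to+\infty$, there is a data-driven partition into pairs and singletons on which gSAVG, computed from two held-out observations per class, is perfect.*

*(c) There is a block-additive classifier with overlapping pairs whose risk is at most $C(2^{-n_*}+D^{-1})$, where $C$ is an absolute constant.*

The same proof covers the Cauchy version, Example 3 of Roy et al. (2020), when $\gamma$ is bounded.

### 2.2 Behavior for General Block Distributions

Fix $k,q\ge2$. Cut the real line into $q$ intervals of equal standard normal probability. Let the *label* $a(u)\in\mathcal A=\{1,\dots,q\}$ be the index of the interval containing $u$. We make the following assumptions.

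**(B1)** $P$ is a non-uniform distribution on $\mathcal A^k$ whose $(k-1)$-dimensional marginals are all uniform. We write $L=q^kP$.

**(B2)** There are $M=\lfloor D/(k+1)\rfloor$ disjoint ordered $k$-tuples $\beta_1,\dots,\beta_M$ of variables, called the *true blocks*. The other variables are *free*. We have $F_2=N_D(0,I_D)$, and $F_1$ has density $\prod_jL(a(u_{\beta_j}))$ with respect to $F_2$.

For $k=2$, this allows every checkerboard copula other than independence. Conditions (A1)–(A3) hold for the partition into true blocks and free singletons, so gSAVG with known blocks is perfect when $n_1=n_2=2$.

Let $\mu$ be the uniform law on $\mathcal A$. For a distribution $Q\ll P$ with marginals $Q_{(1)},\dots,Q_{(k)}$, define
$$I(Q)=\mathrm{KL}(Q\|P),\qquad \Lambda(Q)=E_Q\log L,\qquad J(Q)=\max_i\mathrm{KL}(Q_{(i)}\|\mu).$$
Note that $\Lambda(P)>0$. For $\theta\ge0$, let $\alpha_\theta$ be the infimum of those $\alpha>0$ for which some $Q\ll P$ satisfies
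$$\alpha I(Q)<1,\tag{C1}$$
$$\alpha\{\Lambda(Q)-I(Q)\}>k-2,\tag{C2}$$
$$\alpha\{2\Lambda(Q)-J(Q)\}>2k-3-\theta.\tag{C3}$$

These conditions have an informal reading. Take $\alpha\log D$ observations from $F_1$, and call the empirical distribution of the labels of a $k$-tuple its *type*. About $D^{1-\alpha I}$ true blocks have type $Q$, so (C1) says that such blocks exist. About $D^{k-\alpha(I+\Lambda)}$ other tuples have the same type, and the ratio of the two counts is $p=D^{1-k+\alpha\Lambda}$.

When $p$ is small, a sum over $N$ such tuples has signal $Np$ and noise $\sqrt N$. Using all of them leads to (C2), as in the rare and weak feature model. But only about $D^{1-\alpha J}$ variables can fill the most restrictive position of a tuple of type $Q$. Overlap $D^\theta$ thus forces $N\lesssim D^{1+\theta-\alpha J}$, which leads to (C3).

**Lemma 2.3.** *Assume (B1). If $\alpha>\alpha_\theta$, some $Q\ll P$ satisfies (C1)–(C3). If $0<\alpha<\alpha_\theta$, there is $\varepsilon>0$ such that every $Q\ll P$ with $\alpha I(Q)\le1+\varepsilon$ satisfies $\alpha\Lambda(Q)\le k-1$ and at least one of*
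$$\alpha\{\Lambda(Q)-I(Q)\}\le k-2-\varepsilon,\tag{1}$$
$$\alpha\{2\Lambda(Q)-J(Q)\}\le2k-3-\theta-\varepsilon.\tag{2}$$

This gap gives our main lower bound.

**Theorem 2.4.** *Assume (B1)–(B2) and $\limsup n_1/\log D<\alpha_\theta$. For any $n_2$, every block-additive classifier with overlap $D^\theta$ has $\liminf\mathrm{risk}\ge c$, where $c>0$ depends only on $P$ and $D_0$.*

In particular, no estimator of disjoint bounded blocks makes gSAVG perfect below $\alpha_0\log D$. The threshold does not depend on $D_0$, so larger blocks of bounded size do not lower it.

## 3 ESTIMATION OF BLOCKS

The estimator below uses $k$, the labels and $\Delta=D^\theta$. It does not use $P$. Put $n=n_1-4$, and compute types from $X_1,\dots,X_n$. For every possible type $Q$ and every $s\in\{2^{-i}:0\le i\le k\log_2D\}$, form a family $\mathcal B(Q,s)$ as follows.

1. Call a set of $k$ variables a *candidate* if some ordering of it has type $Q$.
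2. Retain each candidate independently with probability $s$.
3. Delete every retained set that has a variable lying in more than $\Delta$ retained sets.

Steps 2 and 3 are the alteration method (Alon and Spencer, 2016). To choose among the families, define
$$H_{\mathcal B}(U,V)=\sum_{b\in\mathcal B}\prod_{d\in b}\big(q\,\mathbb I\{a(U_d)=a(V_d)\}-1\big).$$
Let $\hat{\mathcal B}$ maximize $H_{\mathcal B}(X_{n+1},X_{n+2})/\sqrt{|\mathcal B|}$ over the nonempty families. If all are empty, use any single $k$-set. Write $t(\mathcal B)$ for the number of true blocks, viewed as sets, that belong to $\mathcal B$.

**Lemma 3.1.** *Assume (B1)–(B2) and $n_1/\log D\to\alpha\in(\alpha_\theta,\infty)$. There is $\delta>0$ such that $t(\hat{\mathcal B})\ge D^\delta|\hat{\mathcal B}|^{1/2}$ with probability tending to one.*

This many true blocks outweigh the noise from the false ones, and Theorem 2.4 is therefore sharp when $D_0\ge k$.

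**Theorem 3.2.** *Under the assumptions of Lemma 3.1, the following hold.*

*(a) The classifier that chooses $F_1$ when $H_{\hat{\mathcal B}}(Z,X_{n+3})>|\hat{\mathcal B}|^{1/2}\log D$ is perfect. It is block-additive, with blocks of size $k$ and overlap $D^\theta$.*

*(b) If $\theta=0$ and $n_2\ge2$, then gSAVG on the disjoint blocks $\hat{\mathcal B}$, computed from $X_{n+3},X_{n+4},Y_1,Y_2$, is perfect. Variables outside these blocks are ignored.*

Taking $Q=P$ gives $\alpha_0\le(k-\frac32)/\Lambda(P)$. Recovering the blocks needs strictly more.

**Proposition 3.3.** *Assume (B1)–(B2) and $\limsup n_1/\log D<(k-1)/\Lambda(P)$. For any data-driven family of disjoint sets of size at most $D_0$, the expected number of true blocks contained in a member of the family is $o(D)$.*

The constant $(k-1)/\Lambda(P)$ agrees with the alignment threshold of Wang and Hu (2026). We include a short proof because our model differs from theirs. The proposition shows that the best block estimator for classification succeeds while missing almost every true block.

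## 4 WORKED EXAMPLES

When $q=2$, we identify labels with signs $s_1,\dots,s_k$.

**Proposition 4.1.** *Assume (B1).*

*(a) (Pairs.) If $k=2$, then*
$$\alpha_\theta=\frac{\max(1-\theta,0)}{\Gamma(P)},\qquad\Gamma(P)=\max\{2\Lambda(Q)-J(Q):\ Q\ll P,\ I(Q)\le\Lambda(Q)\}.$$

*(b) (Parities.) If $q=2$ and $L=1+s_1\cdots s_k$, then*
$$\alpha_\theta=\frac{\max\{k-2,\ k-(3+\theta)/2\}}{\log2}.$$

*(c) (Weak dependence.) Let $q=2$ and $L=1+\rho s_1\cdots s_k$. For $k=2$, we have $\rho^2\alpha_0\to3-2\sqrt2$ as $\rho\downarrow0$. For each $k\ge4$ and all sufficiently small $\rho>0$, $\alpha_\theta$ does not depend on $\theta$.*

For pairs, disjointness always has a price. The threshold falls linearly in $\theta$ and reaches zero at $\theta=1$.

For parities, the requirements are as follows.

| Task | Observations needed, in units of $\log_2D$ |
|---|---|
| Perfect block-additive classification, overlap $D$ | $k-2$ |
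| Perfect classification by gSAVG with the best disjoint blocks | $k-\frac32$ |
| Recovery of a positive fraction of the blocks | at least $k-1$ |

For weakly dependent pairs, $\Lambda(P)\sim\rho^2/2$. Recovery then needs at least $6+4\sqrt2\approx11.7$ times as many observations as gSAVG in the limit. For the weak interactions of order four or more in (c), disjointness costs nothing to leading order.

## 5 CONCLUDING REMARKS

In the models studied here, we have found the sample size at which the best block estimator makes gSAVG perfect. Changing the dissimilarity or weighting the blocks cannot lower it. Letting the blocks overlap can, by exactly the amount described by $\alpha_\theta$.

The lower bounds concern block-additive classifiers with bounded block size, as in the definition of gSAVG. They do not cover dendrogram cuts that produce growing blocks. They show that the risk stays away from zero, and this cannot in general be strengthened to convergence to $1/2$. For example, in Proposition 4.1(b) with $k=2$, the sum of all signs has different limiting variances in the two classes, so a cutoff at $\sqrt D$ beats guessing.

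Outside Example 1, we assumed that one population has independent variables and that the blocks have no lower-order dependence. The threshold without these assumptions remains open.

## References

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th ed. Wiley.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields*, 131:528–552.

Baringhaus, L. and Franz, C. (2010). Rigid motion invariant two-sample tests. *Statistica Sinica*, 20:1333–1361.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, 96:469–478.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Dai, O. E., Cullina, D. and Kiyavash, N. (2023). Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.

Donoho, D. and Jin, J. (2008). Higher criticism thresholding: optimal feature selection when useful features are rare and weak. *PNAS*, 105:14790–14795.

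Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B*, 67:427–444.

Ingster, Y. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Roy, S., Sarkar, S. and Dutta, S. (2020). On a generalization of the average distance classifier. arXiv:2001.02430.

Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On generalizations of some distance based classifiers for HDLSS data. *J. Mach. Learn. Res.*, 23. arXiv:1902.03295.

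Villani, L. and Yang, D. (2026). Planted matchings in random hypergraphs. arXiv:2612.05323.

Wang, R. and Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.

## SUPPLEMENTARY MATERIAL

Below, $C$ denotes constants not depending on $D$, and "whp" means with probability tending to one. We use three standard facts.

**(F1)** Suppose that $S$ is a sum of functions, each depending on at most $D_0$ out of a collection of independent, finitely valued random variables. If all atoms of these variables have probability at least $p_0$, then $E(S-ES)^4\le(9/p_0)^{D_0}(\operatorname{Var}S)^2$ (O'Donnell, 2014, Theorem 10.21).

**(F2)** Sequences of length $n$ from an $N$-letter alphabet have at most $(n+1)^N$ types. An i.i.d. sample from $P'$ has a given type $Q$ with probability between $(n+1)^{-N}e^{-n\mathrm{KL}(Q\|P')}$ and $e^{-n\mathrm{KL}(Q\|P')}$ (Cover and Thomas, 2006, Section 11.1). When $n=O(\log D)$, the polynomial factors are $D^{o(1)}$.

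**(F3)** For $Q\ll P$, we have $\mathrm{KL}(Q\|\mu^k)=I(Q)+\Lambda(Q)\ge J(Q)$. By (B1) and data processing, every proper marginal of $Q$ has divergence at most $I(Q)$ from the uniform law. In particular, $J\le I$.

### S.1 Two variance bounds

Call the true blocks and the individual free variables *groups*. In Example 1, take $k=2$ and regard pairs of both kinds as true blocks. In both models the groups are independent under each population. A set of at most $k$ variables that is not a true block has independent standard normal coordinates under both populations.

**Lemma S.1.** *Fix the placement and a nonrandom family $\mathcal B$.*

*(i) If the members of $\mathcal B$ are disjoint and have size at most $k$, then gSAVG on $\mathcal B$ with two observations per class has risk at most $C|\mathcal B|/t(\mathcal B)^2$.*

*(ii) Let $R_1,\dots,R_D$ be uniformly bounded and independent across groups. Suppose that within a group, any $k-1$ or fewer of them are independent with mean zero. Let $\mathcal B$ consist of $k$-sets, and put $R_b=\prod_{d\in b}R_d$. Then $ER_b=0$ unless $b$ is a true block, and $\operatorname{Var}\sum_{b\in\mathcal B}R_b\le C|\mathcal B|$.*

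*Proof.* (i) Write $|\mathcal B|T(Z)=\sum_b\xi_b$. Since $\gamma$ is concave, it grows at most linearly, so $E\xi_b^2\le C$. For a true block, $E\xi_b=\pm e/2$, where $e>0$ is the common energy distance and the sign is that of the correct decision. For any other $b$, $E\xi_b=0$. The variables $\xi_b$ and $\xi_{b'}$ are independent unless $b$ and $b'$ meet a common group. For a given $b$, this happens for at most $k^2$ sets $b'$. Chebyshev's inequality gives the claim.

(ii) A $k$-set that is not a true block meets some group in between 1 and $k-1$ variables. Their product has mean zero and factors out of $ER_b$.

Now suppose that $b'$ meets a group which $b$ does not meet. Either $b'$ equals that group, and $R_{b'}$ is independent of $R_b$, or a factor of mean zero comes out of both $ER_{b'}$ and $ER_bR_{b'}$. In each case the covariance is zero. All remaining $b'$ lie within the groups met by $b$, which contain at most $k^2$ variables. ∎

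### S.2 Proof of Lemma 2.1

Let $\xi$ have mean zero, variance $\sigma^2>0$ and $E\xi^4\le K\sigma^4$. Hölder's inequality gives $E|\xi|\ge\sigma/\sqrt K$, so $E\xi_+\ge\sigma/(2\sqrt K)$. The Paley–Zygmund inequality for $\xi_+$ gives
$$\Pr\{\xi>\sigma/(4\sqrt K)\}\ge1/(16K).$$
The same holds for $-\xi$.

Suppose that $\sigma_2\ge\sigma_1$ and $\sigma_2>0$. If $m_2+\sigma_2/(4\sqrt K)\ge0$, then $\Pr_2(S>0)\ge1/(16K)$. Otherwise $m_1<0$, and $\Pr_1(S\le0)\ge\Pr_1(S\le m_1)\ge1/(16K)$. The last step is trivial if $\sigma_1=0$.

The case $\sigma_1>\sigma_2$ is symmetric. If both standard deviations vanish, $S$ equals the same constant under both laws and the two errors sum to one. ∎

### S.3 Proof of Theorem 2.2

**(a)** Let $\mathcal F$ be generated by the training sample, the classifier's randomness, the kind of each variable, and $|Z_1|,\dots,|Z_D|$. Their joint law with the pairing does not depend on the class of $Z$.

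Sort the variables of kind $j$ into $2^{n_j}$ cells according to their signs in the sample from $F_j$. Partners lie in the same cell, and all pairings with this property have the same likelihood. Given $\mathcal F$, the pairing is therefore uniform within each cell.

The number of pairs in a cell is $\mathrm{Bin}(M,2^{-n_j})$, and $2^{n_*}=o(\sqrt D)$. By Chernoff's inequality and a union bound, whp every cell contains at least $M2^{-n_*}$ variables. On this $\mathcal F$-measurable event, any two given variables are partners with conditional probability at most
$$p=(M2^{-n_*}-1)^{-1}=o(D^{-1/2}).$$

Given $\mathcal F$, each $\varphi_b$ is a function of the signs of $Z_b$. Center it under independent uniform signs, absorbing the constant into $\varphi_0$. Let $v_b^2$ be its variance under that law, and put $v^2=\sum_bv_b^2$. Then $|\varphi_b|\le2^{D_0/2}v_b$. If $v=0$, the conditional risk is $1/2$, so suppose $v>0$.

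Call $b$ *hit* if it contains a true pair. There are at most $D$ blocks, so
$$E\Big[\sum_{b\text{ hit}}v_b\,\Big|\,\mathcal F\Big]\le D_0^2\,p\sum_bv_b\le D_0^2\,p\sqrt D\,v.$$
Hence whp $\sum_{b\text{ hit}}v_b\le\epsilon_Dv$, for a deterministic $\epsilon_D\to0$.

Fix a pairing with this property, and let $S'$ be $S$ without the hit blocks. Then $\sup|S-S'|\le2^{D_0/2}\epsilon_Dv$. The signs within any remaining block are independent and uniform under both classes. Thus $S'$ has mean $\varphi_0$ under both, and $|m_1-m_2|=o(v)$.

It remains to bound one of the two variances from below. Expand $S'=\varphi_0+\sum_Tc_T\chi_T$, where $\chi_T$ is the product of the signs in $T$, and $T$ ranges over nonempty subsets of blocks that are not hit. Then $\sum_Tc_T^2\ge(1-\epsilon_D^2)v^2$.

Suppose that $T$ contains a variable $d$ of kind 1. Under $F_2$, the term $\chi_T$ is orthogonal to every other $\chi_{T'}$ in the expansion. If $T'$ lies in the same block, this holds because the signs in that block are independent. If $T'$ lies in another block, then $d\notin T'$, and the sign of $Z_d$ is independent of all other signs.

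So $\operatorname{Var}_2S'$ is at least the sum of $c_T^2$ over those $T$ that contain a variable of kind 1. The same holds with 1 and 2 interchanged, and consequently
$$\operatorname{Var}_1S'+\operatorname{Var}_2S'\ge(1-\epsilon_D^2)v^2.$$
For large $D$, the standard deviations of $S$ therefore satisfy $\max(\sigma_1,\sigma_2)\ge v/2$.

Under either class, (F1) applies with $K=18^{D_0}$. By Lemma 2.1, the conditional risk is whp at least $1/(32K)$.

**(b)** By symmetry, assume $n_1=n_*$. Hold out two observations per class and put $n=n_1-2$. Call a pair of variables a candidate if their signs agree in all $n$ remaining observations from $F_1$. Every pair of kind 1 is a candidate. Any other pair is a candidate with probability $2^{-n}$.

Let $s=\min(1,2^{n/2}D^{-3/4})$, so that $s\sqrt D\to\infty$ and $sD2^{-n}\to0$. Retain each candidate independently with probability $s$. Keep those that meet no other retained candidate, and complete the partition $\mathcal B$ with singletons.

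The number of retained pairs of kind 1 is $\mathrm{Bin}(M,s)$. The expected number of these that are not kept is at most $Ms\cdot2Ds2^{-n}=o(Ms)$. Thus $t(\mathcal B)\ge Ms/2$ whp. Lemma S.1(i) then bounds the conditional risk by $C/(s^2D)\to0$.

**(c)** Again assume $n_1=n_*$. Let $\mathcal B$ consist of all pairs whose signs agree in all $n_1$ observations from $F_1$. Choose $F_1$ when
$$V=\sum_{\{d,d'\}\in\mathcal B}\operatorname{sign}(Z_dZ_{d'})>M/2.$$
Given the training sample, $V$ has mean $M$ under $F_1$. Under $F_2$, its mean is the number $t_2$ of pairs of kind 2 in $\mathcal B$. By Lemma S.1(ii), both variances are at most $C|\mathcal B|$.

The risk is therefore at most $\Pr(t_2>M/4)+CE|\mathcal B|/M^2$. Since $Et_2=M2^{-n_1}$ and $E|\mathcal B|\le M+D^22^{-n_1}$, the claim follows. ∎

### S.4 Proof of Lemma 2.3

Suppose that $(\alpha,Q)$ satisfies (C1)–(C3) with weak inequalities, and let $\alpha'>\alpha$. Put $Q'=P+(\alpha/\alpha')(Q-P)$. The functions $I$ and $J$ are convex and vanish at $P$, and $\Lambda$ is linear. Hence
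$$\alpha'I(Q')\le\alpha I(Q),\qquad\alpha'J(Q')\le\alpha J(Q),$$
$$\alpha'\Lambda(Q')=\alpha\Lambda(Q)+(\alpha'-\alpha)\Lambda(P).$$
By strict convexity, the first inequality is strict unless $Q=P$, in which case $I(Q')=0$. Since $\Lambda(P)>0$, the pair $(\alpha',Q')$ satisfies (C1)–(C3) strictly. This proves the first assertion.

Now let $\alpha<\alpha_\theta$. Suppose that for every $\varepsilon>0$, some $Q$ with $\alpha I\le1+\varepsilon$ violates both (1) and (2). By compactness and continuity, some $Q$ satisfies the weak inequalities at $\alpha$. The strict ones can then be met at any $\alpha'\in(\alpha,\alpha_\theta)$, a contradiction.

Finally, since $\alpha J\le\alpha I\le1+\varepsilon$, each of (1) and (2) implies $\alpha\Lambda\le k-1$. ∎

### S.5 Proof of Theorem 2.4

A classifier may ignore observations. We can therefore assume that $n=n_1=\lceil\alpha\log D\rceil$ with $0<\alpha<\alpha_\theta$. Types are computed from all $n$ observations from $F_1$.

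**Step 1: Reduction to a weighted count.** Write $Z_d=\Phi^{-1}((A_d-V_d)/q)$, where $A_d=a(Z_d)$ and $\Phi$ is the standard normal distribution function. Under both classes, the $V_d$ are i.i.d. uniform and independent of $A$. Condition on $V$, the training sample, the classifier's randomness and the placement. Then $S$ is a function of $A$.

Take its Hoeffding decomposition under $F_2$,
$$S=m_2+\sum_{T\in\mathcal T}S_T(A_T),$$
where $\mathcal T$ is the family of nonempty subsets of members of $\mathcal B$. Each variable lies in at most $2^{D_0}D^\theta$ members of $\mathcal T$. Each $S_T$ averages to zero over any one of its arguments.

Put $w(T)=(E_2S_T^2)^{1/2}/\sigma_2$, with $w(T)=0$ if $T\notin\mathcal T$ or $\sigma_2=0$. Then
$$\sum_Tw(T)^2\le1,\qquad|S_T|\le q^{D_0/2}\sigma_2w(T).$$
These weights are computed without access to the placement.

If $T$ is not a union of true blocks, then by (B1) it contains a variable whose label under $F_1$ is uniform and independent of the other labels in $T$. In that case $E_1S_T=0$. Hence
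$$|m_1-m_2|\le q^{D_0/2}\sigma_2W,\qquad W=\sum_{T\text{ a union of true blocks}}w(T).$$
Fact (F1) applies under $F_2$ to the individual labels, and under $F_1$ to the label vectors of the groups. It gives a kurtosis bound $K$ depending only on $P$ and $D_0$. By Lemma 2.1, the theorem holds with $c=1/(32K)$ once we show that $W\to0$ in probability.

**Step 2: Restriction of types.** Take $\varepsilon$ from Lemma 2.3, and let $\mathcal Q$ be the set of types $Q\ll P$ with $\alpha I(Q)\le1+\varepsilon$. By (F2) and a union bound, some true block has a type outside $\mathcal Q$ with probability at most $D^{-\varepsilon+o(1)}$.

For $1\le r\le D_0/k$ and types $Q_1,\dots,Q_r\ll P$, define
$$W(Q_1,\dots,Q_r)=\sum_{j_1,\dots,j_r\text{ distinct}}w(\beta_{j_1}\cup\dots\cup\beta_{j_r})\prod_{l=1}^r\mathbb I\{\beta_{j_l}\text{ has type }Q_l\}.$$
Whp, $W$ is at most the sum of these quantities over all $r$ and all choices of types in $\mathcal Q$. There are $D^{o(1)}$ such choices. It suffices to bound each expectation by $D^{-\varepsilon/2+o(1)}$, uniformly.

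**Step 3: Change of measure.** This step is a local form of the planting trick; see Villani and Yang (2026) for its use with planted matchings.

By exchangeability, $EW(Q_1,\dots,Q_r)$ is at most $M^r$ times the expectation of the term $(j_1,\dots,j_r)=(1,\dots,r)$. Let $E'$ refer to the experiment in which the factors belonging to $\beta_1,\dots,\beta_r$ are removed from the density of the training sample. When these blocks have the stated types, the removed factors multiply to $\prod_le^{n\Lambda(Q_l)}$.

Call the variables outside $\beta_{r+1},\dots,\beta_M$ the *pool*. Under $E'$, the training labels in the pool are i.i.d. uniform. Given $\beta_{r+1},\dots,\beta_M$, the sequence $(\beta_1,\dots,\beta_r)$ is independent of the data. It is uniform over all sequences of $r$ disjoint ordered $k$-tuples in the pool, of which there are at least $(D/(k+1))^{rk}$. Therefore
$$EW(Q_1,\dots,Q_r)\le C\prod_{l=1}^rp_l\cdot E'\sum_{(\tau_1,\dots,\tau_r)}w(\tau_1\cup\dots\cup\tau_r),\qquad p_l=D^{1-k}e^{n\Lambda(Q_l)},\tag{3}$$
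where the sum is over disjoint tuples in the pool with types $Q_1,\dots,Q_r$. Inequality (3) holds for any nonnegative weights computed from the training sample and independent randomness.

**Step 4: Counting.** Let $N$ be the number of sequences in (3) whose union belongs to $\mathcal T$. A set in $\mathcal T$ is the union of at most $D_0!$ sequences. The Cauchy–Schwarz and Jensen inequalities give
$$\{EW(Q_1,\dots,Q_r)\}^2\le C\prod_lp_l^2\cdot E'N.\tag{4}$$
Let all $Q_l$ belong to $\mathcal Q$. By Lemma 2.3, $p_l\le C$ for every $l$.

Suppose first that some $Q_l$ satisfies (2). Choose a position $i$ attaining $J(Q_l)$. The labels of the $i$-th variable of $\tau_l$ must have the $i$-th marginal of $Q_l$ as their type. By (F2), the expected number of such variables in the pool is at most $De^{-nJ(Q_l)}$. Each lies in at most $2^{D_0}D^\theta$ members of $\mathcal T$. So $E'N\le CD^{1+\theta}e^{-nJ(Q_l)}$, and (4) is at most
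$$CD^{3-2k+\theta+\alpha\{2\Lambda(Q_l)-J(Q_l)\}}\le CD^{-\varepsilon}.$$

Otherwise every $Q_l$ satisfies (1). Ignoring the constraint from $\mathcal T$, facts (F2) and (F3) give $E'N\le\prod_lD^ke^{-n\{I(Q_l)+\Lambda(Q_l)\}}$. Then (4) is at most
$$C\prod_lD^{2-k+\alpha\{\Lambda(Q_l)-I(Q_l)\}}\le CD^{-\varepsilon}.$$
The constants are uniform because $I$, $J$ and $\Lambda$ are bounded on $\{Q:Q\ll P\}$. ∎

### S.6 Proof of Lemma 3.1

By Lemma 2.3, choose $Q$ satisfying (C1)–(C3), and write $I,J,\Lambda$ for its values. Approximate $Q$ by types $Q_n\ll P$ of length $n$. By continuity, this changes all exponents below by $o(1)$. Define the positive numbers
$$g_1=1-\alpha I,\qquad g_2=\alpha(\Lambda-I)-(k-2),\qquad g_3=\alpha(2\Lambda-J)-(2k-3-\theta),$$
and put
$$\eta=\tfrac12\min_ig_i,\qquad\kappa=k-1-\alpha(I+\Lambda-J),\qquad\lambda=\max(0,\kappa-\theta+\eta).$$

**Step 1: Two inequalities.** We claim that
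$$g_1-\lambda\ge\eta,\qquad g_2-\lambda\ge\eta.\tag{5}$$
Both are clear if $\lambda=0$. Otherwise, the identity $\kappa-\theta=g_2-g_3$ gives $g_2-\lambda=g_3-\eta\ge\eta$. Also, with $x=k-1-\alpha\Lambda$,
$$g_1-\lambda+\eta=x+g_3=-x+1-\alpha J+\theta.$$
This is at least $g_3$ if $x\ge0$. It is at least $g_1$ if $x<0$, because $J\le I$. This proves (5).

By (F3), $\lambda<k$. The grid thus contains an $s$ within a factor 2 of $D^{-\lambda}$. We study $\mathcal B^*=\mathcal B(Q_n,s)$.

**Step 2: Few true blocks are deleted.** Condition on the labels of a true block $\beta$ of type $Q_n$. There are at most $CD^{k-r}$ sets $b$ of size $k$ with $|b\cap\beta|=r$, where $1\le r<k$. The labels on $b\setminus\beta$ are i.i.d. uniform and independent of those on $\beta$.

Fix an ordering of $b$, and let $R$ be the set of positions occupied by $b\cap\beta$. This ordering can have type $Q_n$ only if the conditioned labels have the marginal type $(Q_n)_R$. In that case, by symmetry among the observations, its conditional probability of having type $Q_n$ is the ratio of the probabilities of these two types under uniform labels. By (F2), the ratio is at most
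$$D^{-\alpha\{I+\Lambda-\mathrm{KL}(Q_R\|\mu^r)\}+o(1)}.$$
For $r=1$, the divergence here is at most $J$. For $r\ge2$, it is at most $I<1/\alpha$, by (F3). Summing over $b$, the conditional expected number of other candidates meeting $\beta$ is at most $D^{\kappa+o(1)}$.

A retained $\beta$ is deleted only if at least $\lfloor\Delta\rfloor\ge\Delta/2$ other retained sets meet it. By Markov's inequality, this has conditional probability at most $D^{\kappa-\lambda-\theta+o(1)}\le D^{-\eta+o(1)}$.

**Step 3: True and false members.** The number of retained true blocks of type $Q_n$ is binomial with mean $D^{g_1-\lambda+o(1)}$, which diverges by (5). By Step 2, the expected number of these that are deleted is of smaller order. So whp
$$t:=t(\mathcal B^*)\ge D^{g_1-\lambda-o(1)}.$$
A $k$-set that is not a true block has uniform labels. By (F2) and Markov's inequality, the number $f$ of such sets in $\mathcal B^*$ satisfies whp
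$$f\le D^{k-\alpha(I+\Lambda)-\lambda+o(1)}=D^{2g_1-g_2-\lambda+o(1)}.$$
Now (5) gives $|\mathcal B^*|/t^2=1/t+f/t^2\le D^{-\eta+o(1)}$. In particular, $t/|\mathcal B^*|^{1/2}\ge D^{\eta/3}$ whp.

**Step 4: Selection.** For independent $U,V\sim F_1$, the variables $R_d=q\,\mathbb I\{a(U_d)=a(V_d)\}-1$ satisfy the hypotheses of Lemma S.1(ii). For a true block $b$, expanding the product and using (B1) gives
$$ER_b=q^k\sum_{a\in\mathcal A^k}P(a)^2-1=:\nu>0.$$
Condition on all the families. Each score $H_{\mathcal B}(X_{n+1},X_{n+2})/|\mathcal B|^{1/2}$ has mean $\nu\,t(\mathcal B)/|\mathcal B|^{1/2}$ and variance at most $C$. There are $D^{o(1)}$ families, so whp every score is within $D^{\eta/4}$ of its mean. Comparing $\hat{\mathcal B}$ with $\mathcal B^*$ gives
$$\nu\,t(\hat{\mathcal B})/|\hat{\mathcal B}|^{1/2}\ge\nu D^{\eta/3}-2D^{\eta/4}.$$
The lemma follows with $\delta=\eta/4$. ∎

### S.7 Proof of Theorem 3.2

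Condition on a family $\hat{\mathcal B}$ satisfying the conclusion of Lemma 3.1. It is independent of $Z$, $X_{n+3}$, $X_{n+4}$, $Y_1$ and $Y_2$.

For (a), the statistic $H_{\hat{\mathcal B}}(Z,X_{n+3})$ has mean $\nu\,t(\hat{\mathcal B})\ge\nu D^\delta|\hat{\mathcal B}|^{1/2}$ when $Z\sim F_1$, and mean zero when $Z\sim F_2$. By Lemma S.1(ii), its variance is at most $C|\hat{\mathcal B}|$ in both cases. Chebyshev's inequality bounds the conditional risk by $C/(\log D)^2$ for large $D$.

For (b), Lemma S.1(i) bounds the conditional risk by $CD^{-2\delta}$. ∎

### S.8 Proof of Proposition 3.3

We may take $n_1=\lceil\alpha\log D\rceil$, with $\alpha,\eta>0$ chosen so that $\alpha\{\Lambda(P)+\eta\}<k-1$. By the law of large numbers, the expected number of true blocks whose type has $\Lambda(Q)>\Lambda(P)+\eta$ is $o(D)$.

Apply (3) with $r=1$, taking $w(T)$ to indicate that the $k$-set $T$ lies in a member of the family. At most $CD$ ordered tuples have nonzero weight. Summing over the remaining types bounds their expected contribution by $CD^{2-k+\alpha\{\Lambda(P)+\eta\}}=o(D)$. ∎

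### S.9 Proof of Proposition 4.1

**(a)** For $\theta\ge1$, the choice $Q=P$ works for every $\alpha>0$. Let $\theta<1$. Condition (C2) reads $I<\Lambda$, and together with $J\le I$ it implies $2\Lambda-J>I$. Condition (C3) reads $\alpha>(1-\theta)/(2\Lambda-J)$, and any $\alpha$ slightly above this value also satisfies (C1). Hence
$$\alpha_\theta=(1-\theta)\big/\sup_{I<\Lambda}(2\Lambda-J).$$
If $I(Q)\le\Lambda(Q)$, moving $Q$ slightly toward $P$ makes the inequality strict. So the supremum equals $\Gamma(P)$.

**(b)** Here $\Lambda(Q)=\log2$ for every $Q\ll P$. The choice $Q=P$, which has $I=J=0$, is therefore optimal.

**(c)** Average $Q$ over all flips of an even number of signs. This preserves $\Lambda$, does not increase $I$, and makes $J=0$. It thus suffices to consider $Q=2^{-k}(1+rs_1\cdots s_k)$ with $|r|\le1$. For such $Q$,
$$\Lambda=r\operatorname{artanh}\rho+\tfrac12\log(1-\rho^2),\qquad r^2/2\le I+\Lambda=r^2/2+O(r^4).$$

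For $k=2$, the constraint in (a) is $I+\Lambda\le2\Lambda$, which forces $r=O(\rho)$. Writing $r=y\rho$, it becomes $y^2/2\le2y-1+o(1)$. The largest solution tends to $2+\sqrt2$. Hence $\Gamma(P)/\rho^2\to3+2\sqrt2$, which proves the first claim.

For $k\ge4$, write $\alpha=2u^2/\rho^2$ and $r=\rho(1+v/u)$, with $u>0$. As $\rho\to0$, we have $\alpha\Lambda=u^2+2uv+o(1)$, uniformly for bounded $u$ and $v$. Pinsker's inequality gives $\alpha I\ge v^2$, and $\alpha I\to v^2$ for fixed $u$ and $v$. Since $k\ge4$, we can fix $u_0$ with
$$\sqrt k-1<u_0<\sqrt{k-1}-2^{-1/2}.$$
For small $\rho$, conditions (C1) and (C2) hold at $u=u_0$ with $v$ slightly below 1. The infimum of $\alpha$ under (C1)–(C2) alone may thus be taken over $u\le u_0$.

If $u\le u_0$ and $\alpha I\le\frac12$, then $|v|\le2^{-1/2}$, and for small $\rho$
$$\alpha(\Lambda-I)\le(u_0+2^{-1/2})^2-1+o(1)<k-2.$$
Every solution of (C1)–(C2) with $u\le u_0$ therefore has $\alpha I>\frac12$. For such a solution, (C2) gives $2\alpha\Lambda>2k-4+2\alpha I>2k-3$. Since $J=0$, condition (C3) holds for every $\theta\ge0$, so $\alpha_\theta$ does not depend on $\theta$. ∎
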